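# Worst-case error of AdaBoost probability averaging for multiple categories

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBoost semiparametric model averaging refits a varying coefficient multinomial logit model on reweighted data. It then averages the fitted class probabilities, where AdaBoost itself would count votes. We ask which guarantees survive this change. For $J$ categories and $M$ rounds with weighted errors $\varepsilon_m$, the training error is at most $\min\{1,\sum_m\varepsilon_m\prod_{l<m}J(1-\varepsilon_l)\}$. This bound increases with $M$, and it is sharp for maximum likelihood fits when the number of covariates may grow with $M$. If the model is correctly specified and has Bayes risk $\varepsilon\to0$, the worst population risk for fixed $J,M\ge2$ is $\{2+o(1)\}\varepsilon\log(1/\varepsilon)/\log\log(1/\varepsilon)$. For two categories, we construct a correctly specified model with $O(\log(1/\varepsilon))$ covariates on which $O(\log(1/\varepsilon))$ rounds give risk at least $1-3\varepsilon^{1/4}$. The vote of the same fits has risk at most $2\sqrt\varepsilon$. Both population lower bounds hold for the linear spline estimator in large samples. On an example with two covariates, the complete procedure is inconsistent while unboosted model averaging is consistent.

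**Keywords:** Bayes risk, Boosting, Model averaging, Soft voting, Varying coefficient model.

## 1 Introduction

Many classifiers report a probability for each category. When several of them are combined, it is tempting to average these probabilities, since a vote seems to discard information. In this paper we determine how much such averaging can cost inside a boosting algorithm.

The theory of AdaBoost concerns the vote. Freund and Schapire (1997) proved that, for two categories, its training error decreases exponentially when every round beats random guessing by a fixed amount. Breiman (2004) studied its population version, and Bartlett and Traskin (2007) proved consistency under early stopping. Zhu et al. (2009) proposed the multi-category update used here. Mukherjee and Schapire (2013) showed that beating random guessing is not enough for that algorithm when there are more than two categories.

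Confidences have entered boosting in several ways. Schapire and Singer (1999) and Friedman et al. (2000) used the same real-valued prediction in the reweighting and in the output, which preserves the exponential loss argument. Quinlan (1996) and Bauer and Kohavi (1999) experimented with confidences and probability estimates in the combination step. Mease et al. (2007) examined the probabilities implied by the boosted score. Kégl (2003) and Qian and Ge (2026) obtained guarantees by aggregating with medians, and Noarov and Roth (2026) gave a probabilistic booster that forms no ensemble.

Our question comes from Li et al. (2020), who developed semiparametric model averaging prediction (SMAP) for multiple categories and a boosted version, abSMAP. Their Algorithm 1 reweights the observations according to hard classification errors, refits by maximum likelihood, and outputs the weighted average of the fitted probabilities. The reweighting and the output therefore use different summaries of each fit. Their asymptotic theory treats the unboosted procedure, and we know of no error analysis for this hybrid. One might expect it to be safe, because a likelihood fit cannot choose its confidences freely, and safer still when the model is correct.

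We obtain three results. Firstly, we find the exact worst-case training error for given weighted errors, allowing the number of covariates to grow with the number of rounds. It is the union bound over the rounds, so no boosting guarantee remains. Secondly, for a correct model with small Bayes risk and a fixed number of rounds, we find the worst-case population risk, including its constant. Thirdly, for two categories and a growing number of covariates, we show that a correct model with Bayes risk $\varepsilon$ can be boosted to risk nearly one. The number of rounds needed for this is of exact order $\log(1/\varepsilon)$.

Lower bounds for boosting often use an adversarial base learner, as in Høgsgaard et al. (2023). Here the base learner is prescribed. Our main tool is a lemma showing that weighted multinomial regression can be made to produce arbitrary predictions with arbitrary relative confidences. The use of a few planted points to steer a convex fit is in the spirit of Long and Servedio (2010). Splitting probability mass to obtain prescribed weighted errors is a familiar device (Schapire and Freund, 2012).

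Section 2 describes the algorithm and states the results. Section 3 gives numerical examples, and Section 4 discusses limitations. All theorems are proved in the Appendix.

## 2 Methodology

### 2.1 Boosted varying coefficient multinomial logit model

Let $Y\in\{1,\dots,J\}$ and $X=(U,Z)$, where $U$ is the index variable. We write logits as elements of $\mathcal V=\{v\in\mathbb R^J:\sum_jv_j=0\}$, with probabilities $\pi_j(v)=e^{v_j}/\sum_ke^{v_k}$. The sub-model with index $U$ consists of the logit functions

$$f(X)=\xi(U)+\sum_kZ_k\theta_k(U).\tag{1}$$

The coefficient functions are splines in a sample and are unrestricted in the population.

Let $P$ be a law of $(X,Y)$, either empirical or population. Algorithm 1 of Li et al. (2020) starts from the weight function $\tau_1=1$. In round $m=1,\dots,M$, it chooses $f_m$ of the form (1) to maximize $E\{\tau_m\log\pi_Y(f(X))\}$. It sets $p_m=\pi(f_m)$ and $h_m=\arg\max_jp_{mj}$, and computes

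$$\varepsilon_m=E\{\tau_m\mathrm I(h_m\ne Y)\},\qquad \nu_m=\log\frac{(J-1)(1-\varepsilon_m)}{\varepsilon_m},\qquad \tau_{m+1}=\frac{\tau_me^{\nu_m\mathrm I(h_m\ne Y)}}{J(1-\varepsilon_m)}.\tag{2}$$

Thus $E\tau_m=1$ for all $m$. We call this sequence the *run* of $P$. Its output is

$$\bar p=\frac{\sum_m\nu_mp_m}{\sum_m\nu_m},\qquad \bar H=\arg\max_j\bar p_j.\tag{3}$$

Ties go to the smallest label. We consider runs in which the fits exist, all $\varepsilon_m>0$, and $\varepsilon_1<1-1/J$. As usual, the run stops if some $\varepsilon_m\ge1-1/J$, and the remaining steps $\nu_m$ are zero. abSMAP averages the outputs $\bar p$ of several sub-models with weights in the simplex. SMAP does the same with the first-round fits $p_1$.

Write $R(H)=P\{H(X)\ne Y\}$, and let $H^\circ=\arg\max_j\sum_m\nu_m\mathrm I(h_m=j)$ be the vote of the same fits. For $J=2$, Freund and Schapire (1997) proved

$$R(H^\circ)\le\prod_{m=1}^M2\sqrt{\varepsilon_m(1-\varepsilon_m)}.\tag{4}$$

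Their proof applies to any law $P$.

### 2.2 Arbitrary sub-models

Our first result gives the counterpart of (4) for $\bar H$.

**Theorem 1.** *Let $J\ge2$, $M\ge1$ and $0<\varepsilon_m<1-1/J$ for $m\le M$. Put*

$$\Gamma=\min\Big\{1,\ \sum_{m=1}^M\varepsilon_m\prod_{l<m}J(1-\varepsilon_l)\Big\}.$$

*(a) Every run with these weighted errors has $R(\bar H)\le\Gamma$.*

*(b) For every $\delta>0$, there is a training sample with $J(J-1)M$ covariates besides the index on which the weighted errors are within $\delta$ of $\varepsilon_1,\dots,\varepsilon_M$ and the training error of $\bar H$ exceeds $\Gamma-\delta$. This holds for any choice of knots.*

Part (a) merely counts the observations that are misclassified in at least one round. Part (b) says that the average can misclassify essentially all of them. Each further round lowers the bound (4), but raises $\Gamma$ until it reaches one.

### 2.3 Correctly specified sub-models

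We now work with population laws under the following condition.

**Condition 1.** *The conditional probabilities of $Y$ given $X$ equal $\pi(f(X))$ for some $f$ of the form (1).*

Under Condition 1, $p_1$ is the true probability vector, $h_1$ is the Bayes rule and $\varepsilon_1$ is the Bayes risk.

**Theorem 2.** *(a) Suppose that Condition 1 holds with Bayes risk $\varepsilon<1/2$. For every $M$ and every $\eta\in(0,1/2)$,*

$$R(\bar H)\le\varepsilon+\varepsilon/\eta+J^M(2\varepsilon)^{1-2\eta},\qquad R(H^\circ)\le(1+2J^M)\varepsilon.\tag{5}$$

*(b) Fix $J\ge2$ and $M\ge2$. As $\varepsilon\to0$, the supremum of $R(\bar H)$ over the laws that satisfy Condition 1 and have Bayes risk $\varepsilon$ is*

$$\{2+o(1)\}\,\varepsilon\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

For fixed $M$, the vote therefore stays within a constant factor of the Bayes risk, while the average does not.

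The lower bound in (b) needs only one binary covariate. Let $U$ be uniform on $[0,1]$ and independent of $(Z,Y)$. For $u>v>1$, let the masses of $Y=1,\dots,J$ be

$$\frac{(J-1)(u,v,1,\dots,1)}{(u+J-1)(v+J-1)}\ \text{ on }Z=1,\qquad \frac{(uv,1,\dots,1)}{(u+J-1)(v+J-1)}\ \text{ on }Z=0.\tag{6}$$

The Appendix shows that the Bayes risk is $(J-1)/(u+J-1)$. It also shows that $\nu_1=\log u$ and $\nu_2=\log v$, after which the run stops. If

$$D=\frac{u-v}{u+v+J-2}\log u-\frac{v-1}{v+J-1}\log v<0,\tag{7}$$

then $R(\bar H)=(J-1)/(v+J-1)$ for every $M\ge2$.

**Remark 1.** Averaging on another scale does not help. Let $J=2$, and classify by the sign of $\sum_m\nu_m\varphi(L_m)$, where $L_m$ is the fitted log-odds and $\varphi$ is odd and nondecreasing. Under (6), put $l=\log(u/v)$ and $b=\log v$. The score at $Z=1$ is $(l+b)\varphi(l)-b\varphi(b)$. If $\varphi(l)<\varphi(b_0)$ for some $0<l<b_0$, this is negative for large $b$, although the true log-odds is $l>0$. Hence, for any $M\ge2$, the only such rules that agree with the Bayes rule on the whole family (6) are multiples of the vote.

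With more rounds, the loss can be almost complete.

**Theorem 3.** *Let $J=2$. For every sufficiently small $\varepsilon$, there are an integer $M\le101\log(1/\varepsilon)$ and a law with $O(\log(1/\varepsilon))$ covariates that satisfies Condition 1 and has Bayes risk at most $\varepsilon$, such that*

$$R(\bar H)\ge1-3\varepsilon^{1/4},\qquad R(H^\circ)\le2\sqrt\varepsilon.$$

*Conversely, fix $\delta>0$. As $\varepsilon\to0$, $R(\bar H)\to0$ uniformly over all $M\le(1-\delta)\log_2(1/\varepsilon)$ and all laws that satisfy Condition 1 and have Bayes risk at most $\varepsilon$.*

To pass to estimators based on $n$ independent observations, we use two further conditions.

**Condition 2.** *$Z$ has finite support, and $U$ is uniform on $[0,1]$ and independent of $(Z,Y)$.*

**Condition 3.** *The coefficient functions are linear splines with $K_n=o(\sqrt n)$ equally spaced knots.*

The law (6) and the law constructed for Theorem 3 both satisfy Condition 2. Li et al. (2020) use linear splines with $K_n$ of order $n^{1/5}$.

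**Theorem 4.** *Let Condition 3 hold and let $n\to\infty$, with the law and $M$ fixed.*

*(a) For the law and the $M$ of Theorem 3, the test error of the fitted $\bar H$ is at least $1-3\varepsilon^{1/4}$ with probability tending to one.*

*(b) Under (6) and (7), with $M\ge2$, consider the two sub-models indexed by $U$ and by $Z$. For any data-dependent weights in the simplex, with probability tending to one, the test error of SMAP is the Bayes risk $(J-1)/(u+J-1)$ and that of abSMAP is $(J-1)/(v+J-1)$.*

**Remark 2.** In (b), the coefficient functions of the discrete index $Z$ are linear, following Remark 1 of Li et al. (2020). Both sub-models are correct and their boosted outputs have the same limit. No choice of weights, including that of their Algorithm 2, can therefore repair the error.

## 3 Numerical examples

The following values are computed from the formulas above.

**Example 1.** Take $J=2$ and $M=10$, the number of rounds used by Li et al. (2020), with every $\varepsilon_m=0.001$. The bound (4) is about $10^{-12}$. The sum defining $\Gamma$ is $1.015$, so $\Gamma=1$. Ten maximum likelihood fits, each with weighted error about 0.1%, can thus have an average that misclassifies nearly the whole training sample.

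**Example 2.** Table 1 evaluates the law (6). In its second row, the true probability of category 1 at $Z=1$ is $0.805$, while the boosted average is $0.492$.

**Table 1.** Limiting test errors under (6), for any fixed $M\ge2$.

| $J$ | $u$ | $v$ | $D$ | SMAP (Bayes risk) | abSMAP |
|---|---|---|---|---|---|
| 2 | 9 | 5 | −0.445 | 0.100 | 0.167 |
| 2 | 99 | 24 | −0.122 | 0.010 | 0.040 |
| 4 | 57 | 17 | −0.139 | 0.050 | 0.150 |

## 4 Conclusion and discussion

Probabilities fitted after reweighting describe the reweighted law. The steps $\nu_m$ are designed to combine the resulting votes, and they need not combine the probabilities correctly, even when the model is true. The vote costs nothing extra to compute. It retains the bound in (5) and, for two categories, the bound (4).

These are worst-case results, and they do not contradict the empirical gains reported by Li et al. (2020). Theorems 1(b) and 3 concern a single sub-model. Their constructions use covariates on very different scales, in a dimension that grows with $M$. We do not know whether a fixed dimension suffices. Theorem 3 is proved only for two categories, and the exact worst-case risk for $M$ between the regimes of Theorems 2 and 3 remains open.

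## Appendix

### A realization lemma

Fix $\nu_1,\dots,\nu_M>0$ and put $\varepsilon_m=(J-1)/(J-1+e^{\nu_m})$. We write $\mathbf e_j$ for unit vectors.

A *core* is a finitely supported measure $Q$ on $\mathbb R^d\times\{1,\dots,J\}$ in which $d$ linearly independent points each carry all labels. We allow $Q=0$ with $d=0$. Fit linear logits $f(z)=Bz$ to $Q$, reweighting as in (2) with the prescribed $\nu_m$ and $\varepsilon_m$. The negative log-likelihood is strictly convex and coercive, so the fits $f_m^Q$ exist and are unique. We require $f^Q_m(z)$ to have a unique largest coordinate at every support point.

A *passive part* is a finitely supported measure $S$ on pairs $(a,y)$, where $a=(a_1,\dots,a_M)\in\mathcal V^M$. Each $a_m$ must have a unique largest coordinate, which is declared to be the prediction in round $m$.

We call $Q$ and $S$ *compatible* if their total mass is one and, under the prescribed reweighting, their combined weighted error in round $m$ is $\varepsilon_m$ for all $m$.

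**Lemma 1.** *Let $Q$ and $S$ be compatible. There are numbers $\rho_k\downarrow0$ and laws $P_k$ satisfying Condition 2, with $Z$ of dimension $J\{d+(J-1)M\}$, that have the following properties as $k\to\infty$.*

*(i) The run of $P_k$ has no ties, and its weighted errors tend to $\varepsilon_1,\dots,\varepsilon_M$.*

*(ii) The law of $(Z,Y)$ is an equal mixture of $J$ relabelled copies of one law. That law has atoms corresponding to those of $Q$ and $S$, whose masses converge to their masses under $Q$ and $S$.*

*(iii) The fitted logits tend to $f_m^Q$ at the atoms of $Q$, and equal $\rho_k\{a_m+o(1)\}$ at the atom corresponding to $a$.*

*If the labels of $Q$ follow a linear logit model and $S$ gives equal mass to all labels at each $a$, then $P_k$ can be chosen to satisfy Condition 1. Alternatively, the masses of $(Z,Y)$ can be chosen rational.*

**Proof.** *Step 1: a basis of trajectories.* For $l\in\mathcal V$, define $T(l)=(l_1,\dots,l_M)$ by

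$$l_1=l,\qquad l_{m+1}=l_m-\nu_m(\mathbf e_{h_m}-J^{-1}\mathbf 1),\qquad h_m=\arg\max_jl_{mj}.$$

These are the fitted logits at a point that has label probabilities $\pi(l)$ and its own free coefficient vector. Ties occur only for $l$ in finitely many hyperplanes. We claim that the trajectories without ties span $\mathcal V^M$.

The sequence $(h_m)$ is locally constant in $l$, so the span contains every constant sequence $(v,\dots,v)$. Choose $l'$ with $h_m=1$ for all $m$. Given $m<M$ and $j\ne1$, choose $l$ with $h_1=\dots=h_{m-1}=1$ and $h_m=j$. To do so, put the other coordinates far below coordinates $1$ and $j$. Take the gap between coordinates $1$ and $j$ to lie between $\sum_{i\le m-2}\nu_i$ and $\sum_{i\le m-1}\nu_i$, or to be negative if $m=1$.

The sequence $T(l)-T(l')-(l-l',\dots,l-l')$ vanishes in positions $1,\dots,m$, and equals $\nu_m(\mathbf e_1-\mathbf e_j)$ in position $m+1$. These sequences and the constants form a triangular spanning system, which proves the claim.

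Fix a basis $T(l^{(c)})$, $c=1,\dots,(J-1)M$, of trajectories without ties. For each $a$, write $a=\sum_cv_{ac}T(l^{(c)})$ and $v_a=(v_{ac})_c$.

*Step 2: the law.* Add $(J-1)M$ coordinates to $\mathbb R^d$. At the $c$th new unit vector place a *steering point* with label probabilities $\pi(l^{(c)})$. Give the steering points equal masses with total $\zeta$, and multiply $Q$ and $S$ by $1-\zeta$. Place the passive atom $a$ at $\rho v_a$ in the new coordinates.

For the assertion about Condition 1, also change the label probabilities at $a$ from uniform to $\pi(\rho a_1)$. Since $\sum_cv_{ac}l^{(c)}=a_1$, all labels then follow one linear logit model.

*Step 3: its run.* Freeze the predictions at all atoms and in all rounds at their intended values, and compute the weights from (2). The resulting weights and steps are continuous in the masses. As $\rho,\zeta\to0$, the steps tend to the prescribed ones by compatibility.

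Fix $\zeta>0$. At $\rho=0$ the passive atoms do not affect the likelihood, which separates into the core and the individual steering points. By strict convexity and coercivity, its maximizer is continuous in $\rho$ and in the weights. Now let $\rho\to0$ and then $\zeta\to0$. The fits tend to $f_m^Q$ on the core and to $T(l^{(c)})$ at the steering points. By linearity, the fit at $\rho v_a$ is $\rho\{a_m+o(1)\}$.

Along a suitable sequence $(\zeta_k,\rho_k)$, each frozen prediction is therefore the unique largest coordinate of the corresponding fit. By induction on $m$, the frozen run is the actual run. The same argument permits a sufficiently small perturbation to rational masses.

*Step 4: the intercept and the index.* Take $J$ copies in disjoint blocks of coordinates, with the labels shifted cyclically by $0,\dots,J-1$. The likelihood separates over the blocks, so each block has the shifted fit. The vector $E\{\tau_m(\mathbf e_Y-p_m)\}$ is invariant under cyclic shifts and sums to zero, so it vanishes. Thus the fit also solves the score equation for an intercept.

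Finally, let $U$ be independent of $(Z,Y)$. The score equations for (1) then factorize, and the same fit solves them. Strict concavity in the fitted logits makes the fitted values unique. ∎

### Proof of Theorem 1

(a) If $h_m(x)=y$ for all $m$, then $\bar H(x)=y$. On the event that the first error occurs in round $m$, we have $\tau_m=\prod_{l<m}\{J(1-\varepsilon_l)\}^{-1}$. This event therefore has probability at most $\varepsilon_m\prod_{l<m}J(1-\varepsilon_l)$. Summing over $m$ gives the bound.

(b) Take $Q=0$, and build $S$ from a unit mass with label 1. In round $m$, split off a part of current weight $\varepsilon_m$ to be predicted as 2, and predict 1 on the rest. Use mass that has never been misclassified for as long as any remains. By the calculation in (a), the mass misclassified at least once is exactly $\Gamma$.

Set $a_m=\mathbf e_1-J^{-1}\mathbf 1$ in the correct rounds and $a_m=A(\mathbf e_2-J^{-1}\mathbf 1)$ in the others, where $A\min_m\nu_m>\sum_m\nu_m$. Apply Lemma 1. Since $\pi(v)=J^{-1}(\mathbf 1+v)+O(\|v\|^2)$ on $\mathcal V$, at the atom $a$ we have

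$$\sum_m\nu_m(p_{m2}-p_{m1})=\frac{\rho_k}J\Big\{\sum_m\nu_m(a_{m2}-a_{m1})+o(1)\Big\}.$$

For large $k$, this is positive at every atom that is misclassified at least once. Hence $\liminf_k R(\bar H)\ge\Gamma$.

Rational masses give a finite sample of $(Z,Y)$. Repeat this sample at each of finitely many index values. Then $U$ is independent of $(Z,Y)$ under the empirical law. Step 4 applies to any spline space, because such a space contains the constants. ∎

### Proof of Theorem 2

(a) Let $W=\sum_m\nu_m\mathrm I(h_m\ne h_1)$. On $\{Y=h_1\}$ we have $\tau_{M+1}\ge J^{-M}e^W$. Markov's inequality gives

$$P(Y=h_1,\ W\ge s)\le J^Me^{-s}.\tag{8}$$

Also $e^{-\nu_1}\le2\varepsilon$. The event $H^\circ\ne h_1$ requires $W\ge\nu_1$, which gives the bound for the vote.

The variable $1-\max_jp_{1j}(X)$ has mean $\varepsilon$, so it exceeds $\eta$ with probability at most $\varepsilon/\eta$. Suppose that it does not exceed $\eta$ and that $\bar H=j\ne h_1$. Then

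$$0\ge\sum_m\nu_m(p_{m,h_1}-p_{mj})\ge\nu_1(1-2\eta)-W.$$

Apply (8) with $s=\nu_1(1-2\eta)$, and add $P(Y\ne h_1)=\varepsilon$. This proves (5).

(b) Put $t=\log(1/\varepsilon)$ and fix $\delta\in(0,1)$. With $\eta=(1-\delta)(\log t)/(2t)$, (5) gives

$$R(\bar H)/\varepsilon\le1+\frac{2t}{(1-\delta)\log t}+2J^Mt^{1-\delta}.$$

Since $\delta$ is arbitrary, the upper bound follows.

For the lower bound, consider (6). The model is saturated in $Z$, so each fit equals the weighted label proportions. Round 1 predicts category 1 in both cells. It has $\varepsilon_1=(J-1)/(u+J-1)$, and hence $\nu_1=\log u$.

The weighted masses then become proportional to $(J-1)(1,v,1,\dots,1)$ and $(v,1,\dots,1)$. Round 2 predicts category 2 on $Z=1$ and category 1 on $Z=0$. It has $\varepsilon_2=(J-1)/(v+J-1)$, and hence $\nu_2=\log v$. After this round the labels are uniform in both cells, and the run stops.

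On $Z=0$, $\bar H=1$. On $Z=1$, we have $\sum_m\nu_m(p_{m1}-p_{m2})=D$, and category 2 beats every category $j\ge3$. Under (7), therefore,

$$R(\bar H)=\varepsilon_1+\frac{(J-1)(u-v)}{(u+J-1)(v+J-1)}=\frac{J-1}{v+J-1}.$$

Choose $u$ so that $\varepsilon_1=\varepsilon$, which gives $\log u=t+O(1)$. Take $v=u/r$ with $r=(2-\delta)t/\log t$. Then

$$D=\log r-\frac{2\log u}{r+1}+o(1)=\Big\{1-\frac2{2-\delta}+o(1)\Big\}\log t<0,$$

and $R(\bar H)/\varepsilon=(u+J-1)/(v+J-1)\sim r$. Letting $\delta\to0$ completes the proof. ∎

### Proof of Theorem 3

The converse follows from (5) with $\eta=\sqrt\varepsilon$. The bound for $H^\circ$ follows from (4), whose first factor is at most $2\sqrt\varepsilon$ and whose other factors are at most one. It remains to construct the law.

We use labels $\pm1$, describe logits by the log-odds of $+1$, and write $\sigma(s)=1/(1+e^{-s})$. Put

$$t=\log(1/\varepsilon),\quad \nu=1/10,\quad N=2\lceil10t\rceil,\quad \lambda=80t,\quad x=\lambda^{-2},\quad M=5N+3.$$

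Then $N\nu=2t+O(1)$, and $M\le101t$ for large $t$. Prescribe the steps

$$t,\quad \underbrace{\nu,\dots,\nu}_{N},\quad \nu/2,\quad \nu/4-x,\quad \underbrace{\nu,\dots,\nu}_{4N},$$

so that $\varepsilon_m=\sigma(-\nu_m)$. All implied constants below are absolute.

*Step 1: the core.* In $\mathbb R^2$, put mass $e^{-t/4}$ at each of $\mathbf e_1$ and $\mathbf e_2$. Put mass $\kappa\in[1/2,1]$, chosen in Step 2, at $z_0=\lambda(\mathbf e_1-\mathbf e_2)$. Let the labels follow the linear logit model with coefficient $b_1=(t+3\nu/4,\ t+\nu/4)$. The true log-odds at $z_0$ is $4t$.

Define $b_{m+1}=b_m-\nu_m\operatorname{sgn}(b_m)$ coordinatewise. Its values are as follows.

| Rounds | $b_m$ | $b_m^Tz_0$ |
|---|---|---|
| $2,\dots,N+2$ | $(3\nu/4,\nu/4)$ and $(-\nu/4,-3\nu/4)$ in turn | $4t$ |
| $N+3$ | $(\nu/4,-\nu/4)$ | $4t$ |
| $N+4,\dots,M$ | $(x,-x)$ and $(x-\nu,\nu-x)$ in turn | $2/\lambda$ and $2/\lambda-16t$ in turn |

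We show by induction that the core fit in round $m$ is $b_m+O(te^{-3t/4})$. This error is too small to change any sign at $\mathbf e_1$, $\mathbf e_2$ or $z_0$. The first fit is exactly $b_1$.

For $m\ge2$, (2) gives

$$\tau_m(z,y)=\tfrac12(1+e^{-yt})\,C_m\,e^{-yF_m(z)/2},$$

where

$$F_m=\sum_{2\le l<m}\nu_lh_l,\qquad C_m=\prod_{2\le l<m}\cosh(\nu_l/2)=O(e^{t/8}).$$

The last estimate uses $\cosh s\le e^{s^2/2}$.

At $\mathbf e_i$, the induction hypothesis gives $F_m=b_{2i}-b_{mi}$, which is bounded. Both labels there have weight of exact order $C_me^{-t/4}$, and their weighted log-odds is $b_{mi}$. These two points contribute zero gradient at $b_m$. Within unit distance of $b_m$, they make the Hessian of the negative log-likelihood at least $cC_me^{-t/4}$ times the identity, for some $c>0$.

At $z_0$, we have $0\le F_m\le2t+O(1)$, and $F_m=2t+O(1)$ for $m\ge N+4$. The label $-1$ thus has weight $O(C_me^{-2t})$. The label $+1$ has weight $O(C_m)$ and residual $\sigma(-4t)$ when $m\le N+3$, and has weight $O(C_me^{-t})$ afterwards. Hence $z_0$ contributes a gradient of norm $O(tC_me^{-t})$. By convexity, the fit is within $O(te^{-3t/4})$ of $b_m$, which completes the induction.

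Let $L_m$ be the fitted log-odds at $z_0$. The first $N+3$ rounds have total step $3t+O(1)$. Of the remaining rounds, half have $L_m=O(1/t)$. The other half have total step $4t+O(1)$ and $L_m=-16t+o(1)$. Therefore

$$\sum_m\nu_m(p_{m,+}-p_{m,-})=\sum_m\nu_m\tanh(L_m/2)=-t+O(1)<0.\tag{9}$$

*Step 2: a compatible passive part.* Start with mass $w$ on each label, predicted as $+1$ in round 1. Choose $w$ and $\kappa$ to solve

$$\kappa+2e^{-t/4}+2w=1,\qquad w+e^{-t/4}\{\sigma(-b_{11})+\sigma(-b_{12})\}+\kappa\sigma(-4t)=\sigma(-t).$$

The total mass is then one, the first error is $\varepsilon_1$, and $w\sim e^{-t}$.

In round $m\ge2$, split every passive atom. Predict $+1$ on a fraction $\vartheta_m$ and $-1$ on the rest, irrespective of the label. The two labels then retain equal unweighted masses on every prediction pattern.

Let $W_m^\pm$ be the current passive weights of the two labels, and let $c_m$ be the weighted error on the core. We need

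$$\vartheta_mW_m^-+(1-\vartheta_m)W_m^++c_m=\varepsilon_m.\tag{10}$$

By Step 1, $c_m=O(e^{-t/8})$. The total weight of the core is at most $1/2+O(e^{-t/8})$. Indeed, the weight of $(z_0,+1)$ is at most $(1+e^{-t})/2$ in round 2, decreases until round $N+4$, and is $O(e^{-7t/8})$ from then on.

Suppose that (10) has held in the earlier rounds and that $W_l^+\le e^{-t/4}$ for $2\le l\le m$. The total weight is then one, so $W_m^-\ge1/2-O(e^{-t/8})$. For large $t$, $\varepsilon_m$ lies in $[\sigma(-0.1),\sigma(-0.02)]$. Thus (10) has a solution $\vartheta_m\in(0,1)$. Since $W_m^-\le1$, this solution satisfies $\vartheta_m\ge\varepsilon_m-O(e^{-t/8})$. Consequently,

$$\frac{W_{m+1}^+}{W_m^+}=\frac{\vartheta_m}{2(1-\varepsilon_m)}+\frac{1-\vartheta_m}{2\varepsilon_m}\le\cosh\nu_m+O(e^{-t/8}).$$

We have $W_2^+=O(e^{-t})$ and $\sum_{l\ge2}\nu_l^2/2=t/2+O(1)$. It follows that $W_{m+1}^+=O(e^{-t/2})$, which closes the induction for large $t$.

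*Step 3: conclusion.* Represent each passive prediction by the log-odds $\pm1$, and apply Lemma 1 with $t$ fixed and $k$ large. The resulting law satisfies Conditions 1 and 2 and has $2(M+2)$ covariates besides the index. Its Bayes risk is close to $\sigma(-t)<\varepsilon$.

By (9), $\bar H$ strictly prefers the wrong label at the copies of $(z_0,+1)$. Their total mass is close to $\kappa\sigma(4t)=1-2e^{-t/4}-O(e^{-t})$, which exceeds $1-3\varepsilon^{1/4}$. ∎

### Proof of Theorem 4

Hats denote sample quantities. Under Condition 2, the population fits do not depend on $U$. Suppose that the first $k$ population rounds have no ties and have positive steps. We claim that, for $m\le k$,

$$\sup_x\|\hat f_m(x)-f_m(x)\|=O_p(K_n/\sqrt n),\qquad \hat\nu_m-\nu_m=O_p(n^{-1/2}).\tag{11}$$

Write $f=\sum_iB_i(U)g_i(Z)$, where the $B_i$ are the linear B-splines and the $g_i$ are affine functions restricted to the support of $Z$. Use the Euclidean norm of the values $g_i(z)$. This norm dominates the supremum norm of $f$, because $B_i\ge0$ and $\sum_iB_i=1$.

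Assume (11) for the earlier rounds. With probability tending to one, their predictions equal the population predictions, and so $\hat\tau_m/\tau_m=1+O_p(n^{-1/2})$ uniformly.

With weights $\tau_m$, the score at $f_m$ is an average of independent vectors of bounded norm. They have mean zero, by the independence of $U$ and the population score equations. The score with weights $\hat\tau_m$ therefore has norm $O_p(n^{-1/2})$.

With probability tending to one, each third of each knot interval contains at least $cn/K_n$ observations at every support point of $Z$. Within unit distance of $f_m$, the fitted probabilities are bounded away from zero. The Hessian of the average negative log-likelihood is thus at least $c'/K_n$ times the identity there. Convexity gives the first part of (11).

The absence of ties now gives $\hat h_m=h_m$ with probability tending to one, and the second part of (11) follows. The argument also applies to any subspace of the spline model that contains the affine functions of $Z$.

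Taking $k=M$ and using the strict inequality (9) proves (a).

For (b), the sub-model indexed by $Z$ is spanned by $1,Z,U,ZU$, so it is such a subspace. Hence (11) holds for both sub-models with $k=2$. The later fits also exist with probability tending to one, since existence is unaffected by changing positive weights.

Under $\tau_3$, the label is uniform given $X$, so every classifier has population weighted error $1-1/J$. For each $z$, a classifier from either sub-model is a step function of $U$ with at most $JK_n$ pieces. Empirical distribution functions converge uniformly at the rate $n^{-1/2}$. The empirical $\tau_3$-weighted error is therefore $1-1/J+O_p(K_n/\sqrt n)$, uniformly over these classifiers.

By induction, $\hat\tau_m/\tau_3\to1$ uniformly and $\hat\nu_m\to0$, in probability, for $3\le m\le M$. In both sub-models, the first-round probabilities thus converge uniformly to the true probabilities, and the boosted outputs converge uniformly to $\bar p$. The same holds for any convex combination of the two sub-models. Both limits have a unique largest coordinate in each cell, which proves (b). ∎
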